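# SMOOTH PER-SAMPLE COSTS FOR ON-LINE PCA: THEIR LOCAL WEIGHTED SUBSPACE FORM UNDER SUBQUADRATIC MEMORY AND THE EXACT MEMORY NEEDED IN COLORED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Costs for on-line PCA with arbitrary auxiliary variables are analyzed. We consider any smooth per-sample cost whose nondegenerate local minima determine the first $K\le N-2$ principal components for an open set of source distributions on $\mathbb R^N$. Let $n=N-K$, and let the cost have $h\le n^2/8$ parameters beyond those that describe the components. It is proved that, arbitrarily near each such minimum, the manifold of minimizers is foliated by leaves on which the cost is exactly a weighted subspace criterion, sample by sample. On each leaf the estimated components lose at most $Kr$ degrees of freedom, where $r\le n/2$ is the largest integer with $r(n-r)\le h$. This bound is attained for every such $h$. For $K=1$, a sharp bound is obtained for all $h<n(n-1)/2$. The method is then applied to PCA in unknown colored noise. There, the least number of parameters with which a smooth per-sample cost can extract the leading generalized eigenvector is exactly $(N-1)(N+4)/2$, against $N-1$ for ordinary PCA.

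## 1. INTRODUCTION

Adaptive transform coders and many neural networks have to learn the principal components (PCs) of a signal $x\in\mathbb R^N$ from one sample at a time [1]. Let the correlation matrix $R=E[xx^T]$ have eigenvalues $\lambda_1>\dots>\lambda_N>0$. The task is to find its first $K$ eigenvectors, in order, with far less memory than $R$ itself would occupy.

Oja *et al.* [2] and Xu [3] achieved this by inserting a diagonal matrix $D$, with entries $0<d_1<\dots<d_K$, into subspace rules. Tanaka [4] embedded their rules in two families with a real exponent $p$. The normalized family, written so that its average is equation (13) of [4], updates an $N\times K$ matrix $W$ in the direction

$$\Delta W=\left(2xy^TD^{-1}-Wyy^T-xy^TW^TW\right)D^{1-p},\qquad y=W^Tx. \tag{1}$$

The factor in parentheses is the negative gradient of the per-sample cost $\frac12\|Wy\|^2-y^TD^{-1}y$, so $p$ only selects a metric. The stable points have the form $W=UD^{-1/2}$, where $U=[u_1,\dots,u_K]$ has orthonormal columns. At such points the cost is a *weighted subspace (WS) criterion*,

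$$b(x)-\sum_{i=1}^K a_i\,(u_i^Tx)^2, \tag{2}$$

with $b=0$ and $a_i=1/(2d_i^2)$. The same expression underlies Brockett's flow [5], nested dropout [6], and autoencoders with non-uniform regularization [7].

It is natural to ask whether anything essentially different can be designed. A designer may use any nonlinearity, add auxiliary variables, and decode the PCs from the learned state by any smooth map. With $O(NK)$ memory, the auxiliary variables can far outnumber the parameters of the PCs themselves.

Questions of this kind belong to the theory of elicitation. Savage [8] described the costs that are minimized by a mean. Fissler and Ziegel [9] developed Osband's principle, which relates the gradient of a cost to the equations defining its minimizer, and derived constraints from the symmetry of the Hessian. Frongillo and Kash [10] studied how many parameters a cost needs. The closest work to ours is that of Frongillo [11], who constructed costs for leading eigenvectors and eigenpairs and gave complexity bounds for eigenvalues. These works do not describe the costs that learn eigenvectors together with arbitrary auxiliary variables.

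In this paper, we first prove that every smooth cost with subquadratic memory locally takes the form (2) on its manifold of minimizers, in all but a vanishing fraction of the directions in which the PCs can move. Secondly, we show that our count of the exceptional directions is exact. Finally, we treat PCA in unknown colored noise, where it turns out that no smooth low-memory cost exists. The proofs are collected in Section 5.

## 2. GENERAL COSTS AND THEIR WEIGHTED SUBSPACE FORM

Let $1\le K\le N-2$ and $n=N-K$. The manifold $\mathcal S$ of $N\times K$ matrices with orthonormal columns has dimension

$$s=Kn+K(K-1)/2 .$$

Samples lie in a set $\mathcal X\subset\mathbb R^N$ such that the matrices $xx^T$, $x\in\mathcal X$, span the symmetric matrices. Examples are $\mathbb R^N$, a ball, and the set of 8-bit image blocks. A *source* is a finitely supported nonnegative measure $P$ on $\mathcal X$ for which $R=\int xx^TdP$ has distinct positive eigenvalues. We do not normalize $P$, since scaling changes neither PCs nor minimizers.

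The learned state $\theta$ ranges over a smooth finite-dimensional manifold $\Theta$. A *cost* is a real function $\ell(\theta,x)$ that is $C^\infty$ in $\theta$ for each $x$. Nothing is assumed about its dependence on $x$. A *read-out* is a smooth map $U:\Theta\to\mathcal S$.

We call $(P,\theta)$ a *stable pair* if $\theta$ is a critical point of

$$J_P(\theta)=\int\ell(\theta,x)\,dP(x)$$

with positive definite Hessian. These are the exponentially stable points of the averaged gradient rule in any metric. For each finite set $\Xi\supset\operatorname{supp}P$, the implicit function theorem continues $\theta$ to a smooth function $\theta(P')$ of the weights $P'$ on $\Xi$. A set $\mathcal E$ of stable pairs is *open* if, for each $(P,\theta)\in\mathcal E$ and each such $\Xi$, it contains $(P',\theta(P'))$ for all nonnegative $P'$ sufficiently near $P$.

**Definition.** The cost *extracts the PCs* on a nonempty open set $\mathcal E$ of stable pairs if, for all $(P,\theta)\in\mathcal E$, the columns of $U(\theta)$ are the first $K$ PCs of $P$, in order and up to sign.

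This requirement is local, and it allows spurious minima elsewhere. It is also distribution-free: correctness must survive the addition of a small mass at any sample point.

A *solution manifold* of $\mathcal E$ is a submanifold of $\Theta$ swept out by $\theta(P)$ as $P$ ranges over a nonempty open set of positive weights on a finite set, with all the pairs in $\mathcal E$.

### 2.1. Form of the Cost at the Stable Points

We measure the auxiliary memory by an integer $h\ge0$ such that $\dim\Theta\le s+h$. Define

$$r(h)=\max\Big\{n-n_1:\ n=n_1+n_2+\cdots,\ \ n_1\ge n_2\ge\cdots,\ \ \sum_{k<l}n_kn_l\le h\Big\}, \tag{3}$$

where the maximum is over integer partitions of $n$. Since $\sum_{k<l}n_kn_l=(n^2-\sum n_k^2)/2\ge n(n-n_1)/2$, we have

$$r(h)\le 2h/n. \tag{4}$$

For $h\le n^2/8$, merging the smaller parts shows that $r(h)$ is the largest integer $r\le n/2$ with $r(n-r)\le h$. The main result is the following.

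**Theorem 1** *Let a cost with $\dim\Theta\le s+h$ extract the PCs on $\mathcal E$. Assume that $h\le n^2/8$, or that $K=1$ and $h<n(n-1)/2$. Then there are a solution manifold $\mathcal M$ of $\mathcal E$, a submersion $t:\mathcal M\to\mathbb R^e$ with $e\ge0$, and functions $a_i(t)>0$ and $b(t,x)$, smooth in $t$, with the following properties.*

*(i) For all $\theta\in\mathcal M$ and all $x\in\mathcal X$,*

$$\ell(\theta,x)=b(t(\theta),x)-\sum_{i=1}^K a_i(t(\theta))\,\big(u_i(\theta)^Tx\big)^2. \tag{5}$$

*(ii) The read-out $U$ embeds each level set of $t$ in $\mathcal S$ with codimension at most $Kr(h)$.*

*(iii) If $h\le n-2$, then $(t,U)$ is a system of local coordinates on $\mathcal M$, and $a_1>\dots>a_K$.*

The theorem applies to every nonempty open subset of $\mathcal E$, so such manifolds occur arbitrarily near every pair in $\mathcal E$. Note also that $h\le n-2$ implies $h\le n^2/8$.

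We call the level sets of $t$ *leaves*. On a leaf, the weights and the offset are frozen and the cost is exactly (2). By (4), the leaves miss at most a fraction $2h/n^2$ of the dimensions of $\mathcal S$. This fraction tends to zero whenever $h=o(n^2)$.

The proof uses $\dim\Theta$ only as a bound on the dimension of the span of the gradients $d\ell(\theta,x)$, $x\in\mathcal X$, at the points of $\mathcal E$. Parameters that do not respond to the source therefore need not be counted.

### 2.2. Optimality of the Bound

The codimension in Theorem 1 cannot be lowered for any admissible $N$, $K$ and $h$.

**Theorem 2** *For every $h\ge0$ there is a cost with $\dim\Theta\le s+h$ that extracts the PCs of every source and has the following property. On any submanifold of $\Theta$ where the cost has the form (2) with constant weights and a fixed offset, the differential of $U$ has rank at most $s-Kr(h)$.*

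Auxiliary memory thus acts in steps. Up to $n-2$ extra variables can only tune the weights and the offset. The first exceptional directions appear at $h=n-1$ and, for large $n$, the next ones at $2(n-2)$, $3(n-3)$, and so on.

At $h=n(n-1)/2$, the memory of a complete eigenbasis, Theorem 2 leaves at most $K(K+1)/2$ directions. A quadratic restriction on $h$ is therefore necessary for large leaves.

## 3. EXAMPLES AND AN APPLICATION

### 3.1. Costs with $O(NK)$ Parameters

For a cost of one unconstrained $N\times K$ matrix, we may take $h=K(K+1)/2$. If $N\ge K(K+3)/2+2$, Theorem 1(iii) applies, whatever nonlinearity and read-out are used. Strictly ordered weights, which $D$ supplies in (1), are then unavoidable.

The weights may themselves be learned. Consider the autoencoder of [7] with penalties $0<\gamma_1<\dots<\gamma_K<\lambda_K$. At its minima, the decoder and the transposed encoder equal $U\operatorname{diag}(\sqrt{t_i})$, where $t_i=1-\gamma_i/\lambda_i$. Its cost there is (5) with

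$$a_i=2t_i-t_i^2,\qquad b=\|x\|^2+2\sum_i\gamma_it_i .$$

With more memory, ordered PCs can be extracted with equal weights. Fix an $N\times K$ matrix $E$, and let the state consist of a rank-$K$ orthogonal projector $\Pi$ and an $N\times K$ matrix $Z$. Take

$$\ell=\|xx^TE-Z\|_F^2-x^T\Pi x .$$

At the minimum, $\Pi$ projects onto the principal subspace and $Z=RE$. If $\Phi$ is an orthonormal basis of that subspace and $\Phi^TE$ is invertible, then $\Phi^TR\Phi=\Phi^TZ(\Phi^TE)^{-1}$. The ordered PCs can be read out from this matrix.

### 3.2. PCA in the Presence of Unknown Colored Noise

In oriented PCA [1], one also observes a noise vector $z\in\mathbb R^N$ with unknown correlation matrix $B$. The aim is to maximize the signal-to-noise ratio $w^TRw/w^TBw$, that is, to find the leading solution of

$$Rw=\lambda Bw. \tag{6}$$

A sample is now a pair $(x,z)\in\mathbb R^N\times\mathbb R^N$. A source is a finitely supported joint distribution for which $R$ and $B$ are positive definite and (6) has distinct eigenvalues. The read-out is a unit vector $w(\theta)$, and the other definitions are unchanged. Costs of the form $\ell_1(\theta,x)+\ell_2(\theta,z)$ are included.

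**Theorem 3** *Let $N\ge2$. Every cost that extracts the leading solution of (6) on a nonempty open set of stable pairs satisfies*

$$\dim\Theta\ge (N-1)(N+4)/2 .$$

*Equality is attained, for all sources at once, by*

$$\ell(W,x,z)=\|W^Tx\|^2+\|W^Tz\|^2-(w_1^Tx)^2 , \tag{7}$$

*where $W=[w_1,\dots,w_N]$ has determinant one and is taken modulo rotations of its last $N-1$ columns. The read-out is $w_1/\|w_1\|$.*

A cost for a single oriented component thus needs at least as many parameters as the whole matrix $B$. A count of equations does not reveal this, since (6) consists of only $N$ equations, each linear in the source.

The obstruction is specific to minimizing the average of a one-sample cost. The Lagrangian $w^TRw-\lambda(w^TBw-1)$ has $N+1$ variables, but its solution is a saddle point. The criterion $(w^TBw)^2-2w^TRw$ of [12] has $N$ variables, but it is estimated from two independent batches. The rule of [13] couples two iterations. Theorem 3 shows that some departure of this kind is necessary.

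## 4. CONCLUSIONS

We have determined the local form, on the manifold of minimizers, of smooth per-sample costs for PCA with up to $(N-K)^2/8$ auxiliary variables. The WS criterion occurs in all of them, and the worst-case number of directions that escape it is exactly $Kr(h)$. For the leading oriented component, the least number of parameters has been found to be $(N-1)(N+4)/2$.

The results do not constrain a cost away from its minimizers. They also do not cover non-gradient rules, or costs that are correct only for a restricted family such as Gaussian sources. The range $(N-K)^2/8<h<(N-K)(N-K-1)/2$ with $K\ge2$ remains open.

## 5. APPENDIX: PROOFS

We write $Xf$ for the derivative of $f$ along a tangent vector $X$, so that $X\ell$ is a function of the sample. For $u,v\in\mathbb R^N$, let $u\circ v$ denote the quadratic form $x\mapsto(u^Tx)(v^Tx)$.

### 5.1. Solution Manifolds

The first lemma is a version of Osband's principle [9]. It holds in the settings of both Section 2 and Section 3.2.

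**Lemma 1** *Every nonempty open set $\mathcal E$ of stable pairs has a solution manifold $\mathcal M$ with the following properties. There are sources $P_\theta$ with a common finite support $\Xi$, depending smoothly on $\theta\in\mathcal M$, such that $(P_\theta,\theta)\in\mathcal E$. Let $\mathcal N_\theta$ be the space of finitely supported signed measures $\nu$ with $\int X\ell\,d\nu=0$ for all $X\in T_\theta\mathcal M$. Then:*

*(a) The map $X\mapsto (X\ell)|_\Xi$ is injective on $T_\theta\mathcal M$.*

*(b) A polynomial identity in the second moments that holds for every source paired with $\theta$ in $\mathcal E$ holds for every $\nu\in\mathcal N_\theta$.*

*(c) A function of the sample that is annihilated by $\mathcal N_\theta$ equals $X\ell$ for a unique $X\in T_\theta\mathcal M$. If such a function depends smoothly on $\theta$, so does $X$.*

*Proof.* Choose $(P,\theta)\in\mathcal E$ to maximize the dimension $m$ of the span of $d\ell(\theta,x)$, $x\in\operatorname{supp}P$. Put $\Xi=\operatorname{supp}P$. The continuation map has derivative

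$$\nu\mapsto-H^{-1}\int d\ell\,d\nu ,$$

where $H$ is the Hessian. Near $P$, its rank is at least $m$ by continuity and at most $m$ by maximality. The constant rank theorem gives an $m$-dimensional solution manifold $\mathcal M$ and a smooth section $P_\theta$.

At $\theta\in\mathcal M$, the gradients $d\ell(\theta,x)$, $x\in\Xi$, span $H\,T_\theta\mathcal M$. If $X\in T_\theta\mathcal M$ annihilates them, then $H(X,X)=0$ and so $X=0$. This proves (a).

The gradient at any other sample point lies in the same span. Otherwise, adding a small mass at that point would contradict the maximality of $m$. Hence, for $\nu\in\mathcal N_\theta$, the covector $\int d\ell\,d\nu$ belongs to $H\,T_\theta\mathcal M$ and vanishes on $T_\theta\mathcal M$. It is therefore zero.

Let $\Xi'\supset\Xi$ be finite. For each $x\in\Xi'\setminus\Xi$, a unit mass at $x$ can be completed to an element of $\mathcal N_\theta$ by a signed measure on $\Xi$. Add small positive multiples of these elements to $P_\theta$. The resulting source lies in $\mathcal N_\theta$ and is positive on $\Xi'$. By openness, it is paired with $\theta$ in $\mathcal E$, and so are all nearby elements of $\mathcal N_\theta$ supported on $\Xi'$. A polynomial that vanishes on an open subset of a vector space vanishes identically, which proves (b).

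Finally, a linear functional that vanishes on the common kernel of finitely many functionals is a linear combination of them. This gives existence in (c). Uniqueness and smoothness follow from (a). ∎

### 5.2. An Identity for the Hessian

Assume the hypotheses of Theorem 1, and take $\mathcal M$ from Lemma 1. Fix $\theta\in\mathcal M$, let $R$ be the correlation matrix of $P_\theta$, and put

$$V=\{u_1,\dots,u_K\}^\perp,\qquad F=\Big\{\int xx^Td\nu:\ \nu\in\mathcal N_\theta\Big\}.$$

Then $R\in F$. By Lemma 1(b), every $\Delta\in F$ satisfies $\Delta u_i=\delta_iu_i$ for some numbers $\delta_i$.

The space $F$ has codimension at most $s+h$ among the symmetric matrices, and the eigenvector conditions account for $s$ of these dimensions. Consequently,

$$F_0=\{\Delta\in F:\ \delta_1=\dots=\delta_K=0\}$$

has codimension at most $h$ among the symmetric operators on $V$.

We describe a tangent vector $\xi=[\xi_1,\dots,\xi_K]$ of $\mathcal S$ at $U$ by the projections $v_i$ of $\xi_i$ onto $V$ and the numbers $\omega_{ij}=u_j^T\xi_i$, $i<j$. Thus

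$$T_U\mathcal S=V_1\oplus\dots\oplus V_K\oplus\bigoplus_{i<j}\mathbb R_{ij},$$

where each $V_i$ is a copy of $V$. Let $\langle\cdot,\cdot\rangle$ be the standard inner product in these coordinates, and set

$$q(\xi)=\sum_iu_i\circ v_i+\sum_{i<j}\omega_{ij}\,u_i\circ u_j .$$

This function is annihilated by $\mathcal N_\theta$, and it is nonzero if $\xi\ne0$. By Lemma 1(c), we can define $X_\xi\in T_\theta\mathcal M$ and a linear operator $L$ on $T_U\mathcal S$ by

$$X_\xi\ell=-2q(\xi),\qquad L\xi=dU(X_\xi). \tag{8}$$

For $\Delta\in F$, let $G_\Delta$ be the symmetric operator that acts as $\delta_iI-\Delta$ on $V_i$ and as $\delta_i-\delta_j$ on $\mathbb R_{ij}$. The operator $G_R$ is positive definite, because $U$ consists of the leading PCs in order.

Let $\nu\in\mathcal N_\theta$ have moment matrix $\Delta$. Then $\theta$ is a critical point of $J_\nu=\int\ell\,d\nu$ on $\mathcal M$, and we denote the Hessian there by $H_\nu$. Extend $\xi$ smoothly to nearby points, where

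$$X_\xi J_\nu=-2\sum_iu_i^T\Delta v_i-2\sum_{i<j}\omega_{ij}\,u_i^T\Delta u_j .$$

Differentiate at $\theta$ along $Y$, and put $\zeta=dU(Y)$. Since $u_i^Tv_i$ and $u_i^Tu_j$ vanish identically,

$$Y(u_i^T\Delta v_i)=-\zeta_i^T(\delta_iI-\Delta)v_i,\qquad Y(u_i^T\Delta u_j)=-(\delta_i-\delta_j)\,u_j^T\zeta_i .$$

Also $u_i^T\Delta u_j=0$ at $\theta$. We obtain

$$H_\nu(Y,X_\xi)=2\langle dU(Y),G_\Delta\xi\rangle . \tag{9}$$

Taking $Y=X_{\xi'}$ shows that $G_\Delta L$ is symmetric for every $\Delta\in F$. Taking $\nu=P_\theta$ shows that $G_RL$ is positive definite.

From now on, we use the inner product $(\xi,\xi')=\langle\xi,G_R\xi'\rangle$ on $T_U\mathcal S$. In this inner product, $L$ is self-adjoint and positive definite, and it commutes with all the self-adjoint operators

$$T_\Delta=G_R^{-1}G_\Delta,\qquad \Delta\in F .$$

### 5.3. Large Eigenspaces

**Lemma 2** *For each $i$, there is a subspace of $V_i$ of dimension at least $n-r(h)\ge2$ on which $L$ is multiplication by a positive number $c_i$.*

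*Proof.* Suppose that $V_i$ is split into mutually orthogonal subspaces of dimensions $n_1\ge n_2\ge\cdots$, each invariant under all $T_\Delta$. Every $\Delta\in F_0$, viewed as a bilinear form, then vanishes between different pieces. These are $\sum_{k<l}n_kn_l$ independent conditions on $\Delta$. Hence this sum is at most $h$, and $n_1\ge n-r(h)$. Under either hypothesis we have $h<n(n-1)/2$, so $n-r(h)\ge2$.

If $K=1$, apply this observation to the eigenspaces of $L$, and the proof is complete.

Now let $h\le n^2/8$. Split each $V_i$ orthogonally into irreducible invariant subspaces, and let $V_i^0$ be the largest. By (4), it has dimension at least $3n/4$. The other pieces have dimension at most $n/4$, and the invariant lines $\mathbb R_{ij}$ have dimension $1<3n/4$.

Each block of $L$ between two irreducible pieces intertwines the operators $T_\Delta$, so it is zero or bijective. It follows that

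$$LV_i^0\subset V_1^0\oplus\dots\oplus V_K^0 .$$

The block from $V_i^0$ to itself is self-adjoint and positive. Its eigenspaces are invariant, so it is a positive scalar $c_i$. It remains to exclude a nonzero block $\Omega:V_i^0\to V_j^0$ with $j\ne i$.

For such a block, $\Omega^*\Omega$ is a positive scalar by the same argument. We rescale $\Omega$ to be an isometry. Regard $v\in V_i^0$ and $\Omega v$ as vectors of $V$. The equality $(\Omega v,T_\Delta\Omega v)=(v,T_\Delta v)$ becomes

$$(\Omega v)^T(\delta_jI-\Delta)\Omega v=v^T(\delta_iI-\Delta)v,\qquad \Delta\in F. \tag{10}$$

Take $\Delta=R$. Since $\lambda_i\ne\lambda_j$, we cannot have $\Omega v=\pm v$ with $v\ne0$. The two maps $\Omega_\pm v=\Omega v\pm v$ are therefore injective.

Next take $\Delta\in F_0$. Then (10) reads $(\Omega_+v)^T\Delta\,\Omega_-v=0$. Hence the symmetric matrices

$$\Omega_+v\,(\Omega_-v)^T+\Omega_-v\,(\Omega_+v)^T,\qquad v\in V_i^0, \tag{11}$$

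span a space of dimension at most $h$.

Identify $V_i^0$ with $\mathbb R^d$, where $d\ge3n/4$. For a generic linear map $\Pi:V\to\mathbb R^d$, both $\Pi\Omega_\pm$ are invertible. We may normalize $\Pi$ so that $\Pi\Omega_+=I$, and we put $M=\Pi\Omega_-$. Under congruence by $\Pi$, the span of (11) maps onto the range of the operator

$$\Sigma\mapsto M\Sigma+\Sigma M^T$$

on symmetric $d\times d$ matrices.

The eigenvalues of this operator are $\mu_k+\mu_l$, $k\le l$, where the $\mu_k$ are the eigenvalues of $M$. No $\mu_k$ is zero, so the pairs with $\mu_k+\mu_l=0$ form a bipartite graph on $d$ vertices. There are at most $d^2/4$ such pairs. Therefore

$$h\ge \frac{d(d+1)}2-\frac{d^2}4>\frac{9n^2}{64}>\frac{n^2}8 ,$$

which is a contradiction. ∎

### 5.4. Proof of Theorem 1

*Step 1: smooth choices.* Each $c_i$ can be taken to be an eigenvalue of largest multiplicity of the block of $L$ on $V_i$. For $K\ge2$ this eigenvalue is unique, since its multiplicity exceeds $n/2$.

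On a dense open subset of $\mathcal M$, the number of distinct eigenvalues of each block is locally constant. There the eigenvalues are smooth and have locally constant multiplicities. After shrinking $\mathcal M$, we may thus assume that the $c_i$ are smooth. After shrinking again, the spaces

$$C_i=V_i\cap\ker(L-c_iI)$$

form smooth vector bundles, of ranks at least $n-r(h)$.

Put $a_i=1/c_i$. Let $A$ be the self-adjoint operator equal to $a_i$ on $V_i$ and to $a_i-a_j$ on $\mathbb R_{ij}$. With $f_k=u_k\circ u_k$, every tangent vector $X$ satisfies

$$\sum_ka_k\,Xf_k=2q\big(A\,dU(X)\big). \tag{12}$$

For a smooth section $v$ of $C_i$, let $X_{i,v}$ be the field $X_\xi$ with $\xi=a_iv\in V_i$. By (8),

$$X_{i,v}u_i=v,\qquad X_{i,v}u_k=0\ \ (k\ne i),\qquad X_{i,v}\ell=-\sum_ka_k\,X_{i,v}f_k . \tag{13}$$

*Step 2: the weights are constant along these fields.* This step is modeled on the classical proof that a multiple principal curvature of a hypersurface is constant along its principal directions [14].

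Let $X=X_{i,v}$, $Y=X_{j,v'}$ and $\zeta=dU([X,Y])$. Differentiating the last identity of (13) and using (12) gives

$$[X,Y]\ell=-2q(A\zeta+\kappa),\qquad \kappa=(Xa_j)\,v'-(Ya_i)\,v ,$$

where $v'$ is placed in $V_j$ and $v$ in $V_i$. By Lemma 1(a), $[X,Y]=X_{A\zeta+\kappa}$. Applying $dU$ yields $\zeta=L(A\zeta+\kappa)$, that is,

$$\kappa=(L^{-1}-A)\zeta .$$

However, $\kappa$ belongs to $C_1\oplus\dots\oplus C_K$, which lies in the kernel of $L^{-1}-A$. The kernel and the range of a self-adjoint operator meet only in zero, so $\kappa=0$.

Fix a point where $v\ne0$. If $j\ne i$, choose any $v'$ that is nonzero there. If $j=i$, choose $v'$ independent of $v$ there, which is possible because $C_i$ has rank at least two. In both cases $\kappa=0$ gives $Xa_j=0$. Thus every field $X_{i,v}$ annihilates every $a_j$. By (13), it also annihilates

$$b(\theta,x)=\ell(\theta,x)+\sum_ka_k(\theta)\,(u_k(\theta)^Tx)^2$$

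for every $x\in\mathcal X$.

*Step 3: the leaves.* Shrink $\mathcal M$ so that the differentials of all the functions $a_k$ and $b(\cdot,x)$ span a space of constant dimension $e$. Choose $e$ of these functions with independent differentials, and call them $t$. In a coordinate box having $t$ as its first coordinates, all the other functions depend on $t$ alone. This proves (i).

If $X$ is tangent to a leaf and $dU(X)=0$, then $X\ell=0$ by (5), and hence $X=0$. So $(t,U)$ is an immersion. After a further shrinking, it is an embedding.

The fields $X_{i,v}$ are tangent to the leaves, and so are their brackets. The fields themselves supply at least $K(n-r(h))$ independent directions, all with $\omega_{kl}=0$.

For $i<j$, the spaces $C_i$ and $C_j$ have dimension at least $3n/4$. Viewed inside $V$, they therefore share a unit vector at any given point. Extend this vector to sections $v$ of $C_i$ and $v'$ of $C_j$, and take $X=X_{i,v}$ and $Y=X_{j,v'}$. Differentiating $u_l^TXu_k=u_l^TYu_k=0$ gives

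$$u_l^T[X,Y]u_k=(Yu_l)^T(Xu_k)-(Xu_l)^T(Yu_k).$$

At the given point, this equals one for $(k,l)=(i,j)$ and zero for all other $k<l$. The brackets thus supply $K(K-1)/2$ further directions. The leaves have dimension at least $s-Kr(h)$, which proves (ii).

If $h\le n-2$, then $r(h)=0$. The leaves are mapped onto open subsets of $\mathcal S$, so $(t,U)$ is a coordinate system. Along the rotation of $u_i$ and $u_j$ at fixed $t$, the second derivative of $J_{P_\theta}$ is

$$2(a_i-a_j)(\lambda_i-\lambda_j).$$

Stability makes this positive, which proves (iii). ∎

### 5.5. Proof of Theorem 2

Take a partition attaining the maximum in (3). Let $\Theta$ consist of the pairs $(U,Z)$ such that $U\in\mathcal S$, the matrix $Z$ is symmetric, $ZU=0$, and $Z|_V$ has prescribed distinct eigenvalues in $(0,1)$ with multiplicities $n_1,n_2,\dots$. Then

$$\dim\Theta=s+\sum_{k<l}n_kn_l\le s+h .$$

Put $g_i=K+1-i$ and

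$$\ell=-\sum_ig_i(u_i^Tx)^2-x^TZx .$$

For any source, align $U$ and the eigenspaces of $Z|_V$ with the eigenvectors of $R$, in decreasing order. This is a critical point. The Hessian is diagonal in the plane rotations that mix directions of different weights. Each diagonal entry is twice a difference of weights times a difference of eigenvalues of the same sign. These pairs are therefore stable, and they form an open set on which the PCs are extracted.

Suppose that (2) holds on a submanifold with constant $a_i$ and fixed $b$. Then the matrix

$$Z'=Z+\sum_i(g_i-a_i)u_iu_i^T$$

is constant there. Differentiating $Z'u_i=(g_i-a_i)u_i$ shows that the velocity of $u_i$ satisfies the same eigenvector equation. Its projection onto $V$ lies in the kernel of $Z|_V-(g_i-a_i)I$, which has dimension at most $n_1=n-r(h)$. Hence $dU$ has rank at most $Kn_1+K(K-1)/2=s-Kr(h)$. ∎

### 5.6. Proof of Theorem 3

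*Lower bound.* Put $n=N-1$ and take $\mathcal M$ from Lemma 1. Let $R$, $B$ and $\lambda$ be the correlation matrices and the leading eigenvalue of $P_\theta$. These are smooth functions of $\theta$.

Call a vector field $X$ on $\mathcal M$ *quadratic* if

$$X\ell=Q_X(x)-\lambda Q_X(z)+S_X(z)$$

for quadratic forms $Q_X$ and $S_X$ depending smoothly on $\theta$. These forms are unique. Direct differentiation shows that the bracket of two quadratic fields is quadratic, with

$$S_{[X,Y]}=XS_Y-YS_X-(X\lambda)Q_Y+(Y\lambda)Q_X . \tag{14}$$

Let $(\Delta,\Delta')$ be the moment matrices of $x$ and $z$ under $\nu\in\mathcal N_\theta$. By Lemma 1(b), the $N\times2$ matrices $[\Delta w,\ \Delta'w]$ form a linear space of matrices of rank at most one. This space contains the nonzero matrix $[\lambda Bw,\ Bw]$.

Two rank-one matrices with different row spaces and different column spaces have a sum of rank two. Moreover, a vector space is not the union of two proper subspaces. Hence either $\Delta w=\lambda\Delta'w$ for all $\nu$, or $\Delta w$ and $\Delta'w$ are multiples of $Bw$ for all $\nu$. By Lemma 1(c), at least one of the following holds at each $\theta$:

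- **(I)** For every $v\in\mathbb R^N$, the function $(w\circ v)(x)-\lambda(w\circ v)(z)$ has the form $X\ell$.
- **(II)** For every $v\perp Bw$, both $(w\circ v)(x)$ and $(w\circ v)(z)$ have the form $X\ell$.

By Lemma 1(a), both conditions are closed in $\theta$. One of them therefore holds on a nonempty open subset, to which we restrict $\mathcal M$.

For a smooth vector function $v$ allowed by the case at hand, let $X_v$ be the quadratic field with

$$Q_{X_v}=-w\circ v,\qquad S_{X_v}=0 .$$

Freeze the source at $P_\theta$ and differentiate $X_vJ_{P_\theta}=v^T(\lambda B-R)w$ along $X_v$. Since $(\lambda B-R)w=0$ at $\theta$, we obtain, for $v\ne0$,

$$0<H(X_v,X_v)=v^T(\lambda B-R)\,X_vw+(X_v\lambda)\,v^TBw . \tag{15}$$

We now construct a smooth family of hyperplanes $\mathcal V\subset\mathbb R^N$ with $w\notin\mathcal V$. For each section $v$ of $\mathcal V$, we also construct a quadratic field $Y_v$ with $S_{Y_v}=w\circ v$.

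- In case (I), (15) with $v=w$ gives $X_w\lambda>0$. Put $\mathcal V=\{v:X_v\lambda=0\}$, $X_0=X_w/(X_w\lambda)$ and $Y_v=[X_0,X_v]$. Then (14) gives $S_{Y_v}=w\circ v$.
- In case (II), put $\mathcal V=(Bw)^\perp$ and define $Y_v$ by $Y_v\ell=(w\circ v)(z)$. Here $Q_{Y_v}=0$.

In both cases, the last term of (15) vanishes for $v\in\mathcal V$. So $v\mapsto X_vw$ is injective on $\mathcal V$, and it is therefore a bijection onto $w^\perp$.

In both cases we also have $(X_{v'}\lambda)Q_{Y_v}=0$ for sections $v,v'$ of $\mathcal V$. Forms with a factor $w$ vanish on the hyperplane $w^\perp$, so (14) gives

$$S_{[X_{v'},Y_v]}=(X_{v'}w)\circ v\quad\text{on }w^\perp .$$

Since $\mathbb R^N=\mathcal V\oplus\mathbb Rw$, these restrictions span all quadratic forms on $w^\perp$.

We can now count tangent directions at a point.

- The vectors $X_v$ span $n$ dimensions, on which $S=0$.
- The vectors $Y_v$ give $n$ independent forms $S$, all vanishing on $w^\perp$.
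- The brackets give $n(n+1)/2$ forms $S$ with independent restrictions to $w^\perp$.

Hence

$$\dim\Theta\ge\dim\mathcal M\ge 2n+\frac{n(n+1)}2=\frac{(N-1)(N+4)}2 .$$

*Upper bound.* The determinant constraint in (7) follows the idea of joint diagonalization criteria such as [15]. Put $C=R+B$, and replace $W$ by $(\det C)^{-1/(2N)}C^{1/2}W$, which again has determinant one. Up to a positive factor, the average of (7) becomes

$$\|W\|_F^2-w_1^TR'w_1,\qquad R'=C^{-1/2}RC^{-1/2}.$$

The eigenvalues of $R'$ are the numbers $\lambda/(1+\lambda)\in(0,1)$, where $\lambda$ runs through the eigenvalues of (6).

Let $u=w_1/\|w_1\|$, and let $O(u)$ be a locally smooth choice of rotation with first column $u$. By polar decomposition, the class of $W$ has a unique representative

$$O(u)\begin{bmatrix}e^{-\operatorname{tr}\Sigma/2}&c^T\\0&e^{\Sigma/2}\end{bmatrix},$$

where $c\in\mathbb R^n$ and $\Sigma$ is a symmetric $n\times n$ matrix. There are thus $2n+n(n+1)/2$ parameters, and the averaged cost is

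$$e^{-\operatorname{tr}\Sigma}\,(1-u^TR'u)+\|c\|^2+\operatorname{tr}e^{\Sigma}.$$

Let $\mu$ be the largest eigenvalue of $R'$. The minimum is attained when $u$ is the corresponding eigenvector, $c=0$, and $\Sigma=N^{-1}\ln(1-\mu)\,I$.

At this point the Hessian is block diagonal in $u$, $c$ and $\Sigma$. The first block is positive definite because $\mu$ is simple. The second is $2I$. The third is a positive multiple of the form $(\operatorname{tr}\dot\Sigma)^2+\|\dot\Sigma\|_F^2$. The minimum is therefore stable. In the original variables, $w_1$ is proportional to $C^{-1/2}u$, which is the leading solution of (6). ∎
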